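# Trading Data When the Scaling Law Is Private

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bilateral trade in data between a buyer who values $x$ units at $vx^\alpha$ and a seller with unit cost $c$. Li et al. (2026) approximate the first-best gain-from-trade in this model when the priors and the exponent $\alpha$ are public. We ask what a mediator can guarantee without priors when the exponent is also private and is known only to lie in $[a,b]\subset(0,1)$. Among dominant-strategy, individually rational mechanisms with no deficit, the optimal fraction of the first best is exactly

$$\max_{a\le m\le b}\frac{(1-m)(1-bm)\,m^{b/(1-b)}}{(1-a)(1-b)}.$$

An optimal mechanism lets the buyer choose a unit price and executes the trade with probability proportional to the profit margin. Randomization is essential. For fixed $a$ and $N=1/(1-b)\to\infty$, the guarantee above is $\Theta(1/N)$, while the best deterministic guarantee is $\exp(-\Theta(\sqrt{N\log N}))$. Under exact budget balance, the best deterministic guarantee exceeds $2/e$ when $a=b$ and is zero whenever $a<b$.

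## 1. Introduction

A scaling law describes how a model improves as it receives more data. Its exponent depends on the architecture and the task, and it is measured in experiments that the buyer of the data runs in-house. Neither the seller nor the marketplace sees those experiments. Can a market still function if it has to ask the buyer for the scaling law?

Li et al. (2026) model such a market with a valuation $vx^\alpha$ and a production cost $cx$. They show that a Bayesian mechanism recovers $1/e$ of the first-best gain-from-trade. Their exponent is public, and they list private exponents as a future direction. We remove the priors and the public exponent together. Truth-telling must be a dominant strategy, and the guarantee must hold at every type profile.

We begin with a public exponent, as a baseline. Two known one-sided pricing rules turn out to be the two halves of one exactly budget-balanced mechanism. Its guarantee exceeds $2/e$, and priors do not improve the worst case.

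We then make the exponent private. The baseline charges $c/\alpha$ per unit, so the buyer would like to overstate $\alpha$. Our remedy is to let him choose the unit price $P$ and to trade with probability proportional to $(P-c)/P$. He then chooses $c/\alpha$ voluntarily. This mechanism is optimal among exactly balanced mechanisms at all exponents simultaneously. With a price floor, it has the best guarantee among all mechanisms with no deficit.

Finally, we study deterministic mechanisms. A constant mark-up loses an exponential factor in $N=1/(1-b)$. A tariff whose mark-up oscillates with the quantity does much better, and we show that it is optimal up to the constant in the exponent.

The optimal guarantees are as follows, with asymptotics for fixed $a$ and $b\to1$.

| Exponent and mechanism | No deficit | Exact balance |
|---|---|---|
| Public, deterministic or randomized | $(1+\alpha)\alpha^{\alpha/(1-\alpha)}$ | $(1+\alpha)\alpha^{\alpha/(1-\alpha)}$ |
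| Private, randomized | formula (3), about $0.84\,\frac{1-b}{1-a}$ | $\frac{1-b^2}{1-a}\,b^{b/(1-b)}$ |
| Private, deterministic | $\exp(-\Theta(\sqrt{N\log N}))$ | $0$ |

### 1.1. Related Work

**Prior-free nonlinear pricing.** The closest work is by Bergemann, Heumann and Morris. They show that constant mark-ups are optimal prior-free rules for a seller with known costs (2023). They also show that a buyer with a known power utility should pay a constant share of that utility, and they observe that under linear costs this yields at least $2/e$ of the efficient surplus (2025). The allocation, the ratio and the extremal prior families in our Proposition 2.1 come from these papers, in which only one side has private information. Our main results concern eliciting the exponent while both sides are strategic.

**Bayesian gain-from-trade.** Efficient trade is generally impossible (Myerson & Satterthwaite, 1983), but a constant fraction of the first best is attainable (Deng et al., 2022). Liu et al. (2026) prove that the tight fraction for one item is $1/2$, and Bergemann et al. (2026) extend it to multidimensional markets. These results use priors and Bayesian incentives.

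**Dominant-strategy trade.** Under exact balance, dominant strategies essentially force posted prices for one item (Hagerty & Rogerson, 1987). Similar characterizations hold on rich multi-unit and multi-good domains (Gerstgrasser et al., 2019; Hagen & Hernando-Veciana, 2021). Theorem 4.2 is in this spirit, but it needs only two exponents. Schwartz & Wen (2018) show that a budget surplus can help. Čopič & Ponsatí (working paper) use lotteries between trade and no trade for risk-averse traders of an indivisible good.

**Techniques.** Screening through risk is a classical idea (e.g., Maskin & Riley, 1984). Our averaging over units of measurement follows the Hunt–Stein argument in statistics (see Lehmann & Romano, 2005). Our deterministic tariff borrows the idea of rounding to a geometric grid from consensus estimates (Goldberg & Hartline, 2003).

## 2. Prior-Free Bilateral Data Trading

### 2.1. Model and Preliminaries

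Fix $0<a\le b<1$. The buyer has a private type $(v,\alpha)\in(0,\infty)\times[a,b]$, and the seller has a private cost $c>0$. A mechanism maps reports to a lottery over triples $(x,p^B,p^S)$ with $x\ge0$ and finite expectations. The utilities are $vx^\alpha-p^B$ for the buyer and $p^S-cx$ for the seller.

**Feasibility.** Expectations are over the mechanism's own randomness. A mechanism is *feasible* if:

- truthful reporting maximizes each agent's expected utility, whatever the other reports;
- a truthful agent's expected utility is always nonnegative;
- $\mathbb E p^B\ge\mathbb E p^S$ at every profile.

It is *exactly balanced* if the last inequality is always an equality. Our impossibility results use only these conditions. Our mechanisms satisfy the participation and budget conditions for every realization of their randomness.

**Benchmark.** Write $\beta=\beta(\alpha)=\alpha/(1-\alpha)$. At unit price $P$, the buyer's demand and surplus are

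$$D(P)=\Big(\frac{\alpha v}{P}\Big)^{\frac1{1-\alpha}},\qquad W(P)=\max_{x\ge0}\{vx^\alpha-Px\}=\frac{P\,D(P)}{\beta}.$$

The first best is $\mathrm{FB}=W(c)$, and

$$W(c/m)=m^\beta\,\mathrm{FB}.\tag{1}$$

A mechanism's *guarantee at exponent $\alpha$* is $\inf_{v,c}\mathbb E[vx^\alpha-cx]/\mathrm{FB}$. Its *guarantee* is the infimum of this quantity over $\alpha\in[a,b]$.

Trading $D(P)$ units at $P=c/m$ produces gain $W(P)+(P-c)D(P)=g(\alpha,m)\,\mathrm{FB}$, where

$$g(\alpha,m)=m^\beta\big(1+\beta(1-m)\big)=m^\beta\,\frac{1-\alpha m}{1-\alpha}.\tag{2}$$

For $m\in(0,1)$, this increases in $m$ and decreases in $\alpha$, because $\partial_m g=\beta(1+\beta)m^{\beta-1}(1-m)$ and $\partial_\beta\log g\le\log m+1-m<0$.

### 2.2. A Public Exponent

Suppose $a=b=\alpha$. Trade $x=D(c/\alpha)$ units and transfer

$$\frac c\alpha\,x=\alpha\,vx^\alpha.$$

The left side is a constant mark-up, a tariff that the buyer's report cannot influence. The right side is a constant share of value, a tariff that the seller's report cannot influence. The same quantity is optimal for both agents.

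**Proposition 2.1.** *This deterministic mechanism is feasible and exactly balanced, with guarantee $(1+\alpha)\alpha^\beta>2/e$. No larger fraction of the expected first best is attainable for all independent priors, even by mechanisms that know the priors and need only be Bayesian incentive compatible, interim individually rational and weakly budget balanced ex ante.*

The proof is in Appendix A. In particular, the worst-case ratio of second best to first best in the model of Li et al. is exactly $(1+\alpha)\alpha^\beta$.

## 3. Optimal Randomized Mechanisms

### 3.1. The Mark-Up Lottery

When $\alpha$ is private, one safe option is to charge every buyer $c/a$ per unit. Its guarantee is $g(b,a)$, which is exponentially small in $N$. The following mechanism offers lower prices in exchange for a risk of cancellation.

**Mark-up lottery $\mathcal L_\tau$, for $\tau\in[a,b]$.** Given reports $(v,\alpha)$ and $c$:

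1. Set $m=\min\{\alpha,\tau\}$ and $x=D(c/m)$.
2. With probability $\frac{1-m}{1-a}$, trade $x$ units, charge the buyer $cx/m$ and pay the seller $cx/\alpha$.
3. Otherwise there is no trade and no payment.

In effect, the buyer chooses a unit price $P\in[c/\tau,c/a]$, and the probability of trade is proportional to $1-c/P$.

**Theorem 3.1.** *$\mathcal L_\tau$ is feasible and has guarantee $\frac{1-\tau}{1-a}\,g(b,\tau)$. The mechanism $\mathcal L_b$ is exactly balanced and obtains the fraction $\frac{1-\alpha^2}{1-a}\,\alpha^\beta$ at every profile with exponent $\alpha$.*

The proof is in Appendix B.1. It also applies with $m=\alpha$ and trade probability $1-\alpha$. That version has no parameters and obtains $(1-\alpha^2)\alpha^\beta$ for every $\alpha\in(0,1)$.

### 3.2. Matching Upper Bounds

**Theorem 3.2.** *The largest guarantee of a feasible mechanism is*

$$\rho^*(a,b)=\max_{a\le m\le b}\frac{1-m}{1-a}\,g(b,m).\tag{3}$$

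*It is attained by $\mathcal L_\tau$ with $\tau$ a maximizer. For fixed $a$ and $b\to1$,*

$$\rho^*(a,b)\sim\varphi^3e^{-\varphi}\,\frac{1-b}{1-a},\qquad\varphi=\frac{1+\sqrt5}2.$$

For $[a,b]=[0.1,0.9]$, formula (3) gives about $0.09$. The constant mark-up gives less than $10^{-8}$.

**Theorem 3.3.** *For every $\alpha\in[a,b]$, every feasible, exactly balanced mechanism has guarantee at most $\frac{1-\alpha^2}{1-a}\,\alpha^\beta$ at exponent $\alpha$. Thus $\mathcal L_b$ is optimal in this class at all exponents simultaneously.*

The proofs, in Appendices B.2 and B.3, first average an arbitrary mechanism over the units of data and money. The seller's incentives then force a mark-up of at least $1/\alpha$. Hölder's inequality shows that cancellation is the kind of risk that best deters imitation by lower exponents. Chaining these incentive constraints bounds the probability of trade.

### 3.3. Beyond Exact Power Laws

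The linear rate survives when the exponent drifts with the data volume. Let $\mathcal V_{a,b}$ consist of the strictly concave $V$ with $V(0)=0$ that are positive and continuously differentiable on $(0,\infty)$ and satisfy $a\le xV'(x)/V(x)\le b$.

**Theorem 3.4.** *If the buyer's private valuation is an arbitrary $V\in\mathcal V_{a,b}$, some feasible mechanism has guarantee at least $a^2(1-b)/(6e)$.*

By Theorem 3.2, this is optimal for fixed $a$ up to a constant factor. The proof is in Appendix B.4.

## 4. Deterministic Mechanisms

### 4.1. Limits of Simple Mechanisms

For $y,z>0$, the *rescaling* $\mathcal M_{y,z}$ of a mechanism $\mathcal M$ acts on $(v,\alpha,c)$ as follows. It runs $\mathcal M$ on $(zvy^{-\alpha},\alpha,zc/y)$ and outputs $(x/y,p^B/z,p^S/z)$. This only changes the units of data and money. Call $\mathcal M$ *unit-free* if it equals all its rescalings. The mark-up lotteries are unit-free.

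**Proposition 4.1.** *The largest guarantee of a feasible, deterministic, unit-free mechanism is $g(b,a)$, attained by the constant mark-up $\mathcal L_a$.*

Exact balance is a more severe restriction.

**Theorem 4.2.** *If $a<b$, every feasible, deterministic, exactly balanced mechanism has guarantee $0$.*

So the deterministic guarantee of Proposition 2.1 vanishes under arbitrarily small uncertainty about the exponent. By contrast, the guarantee of $\mathcal L_b$ tends to that of Proposition 2.1 as $a\to b$.

### 4.2. The Optimal Deterministic Rate

**Theorem 4.3.** *Fix $a\in(0,1)$ and let $N=1/(1-b)\to\infty$. The supremum of the guarantees of feasible deterministic mechanisms is*

$$\exp\big(-\Theta(\sqrt{N\log N})\big),$$

*where the implied constants depend only on $a$.*

**An oscillating tariff.** The construction offers a sparse sequence of dataset sizes at mark-up $1+O(\delta)$ and charges much more between them. As the reported cost rises, the cheap sizes slide quickly downward. Demand for them collapses, which keeps the seller's information rent small. The mark-up loses a factor $e^{O(\delta N)}$ and the sparsity loses $e^{O(\log(1/\delta)/\delta)}$. Balancing the two gives the stated rate.

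**Why sparsity is necessary.** Every size bought by a type with exponent $b$ is also bought by some type with exponent $a$. If a comparable size is cheap at a higher cost, that second type keeps buying as the cost rises. The seller's rent then exceeds the mark-up. A pigeonhole argument turns this into the matching bound.

The proofs for this section are in Appendix C.

## 5. Discussion and Future Work

With a public scaling law, priors do not improve the worst-case gain-from-trade. Without priors, a private scaling law has a cost, given exactly by (3), and a cancellation lottery is an optimal way to elicit it.

### 5.1. Modeling Choices and Limitations

- The lotteries are truthful for agents who maximize expected utility. They are not truthful for each fixed outcome of the random draw.
- The impossibility results use all positive values and costs, and known bounds on these could permit better guarantees. The mechanisms remain valid on any subdomain.
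- The loss from a private exponent is specific to the prior-free, dominant-strategy setting. The buyer-proposing mechanism of Li et al. lets the buyer use his own exponent, but it relies on a cost prior and Bayesian incentives.

### 5.2. Future Directions

**The deterministic constant.** We do not determine the leading constant in Theorem 4.3, or whether the same rate is attainable on all of $\mathcal V_{a,b}$.

**Several buyers.** When a dataset is shared, cancelling one buyer's trade need not save any production cost. The optimal way to elicit several exponents remains open.

# Appendix

We use two standard facts. First, feasibility and Jensen's inequality give, at every profile,

$$0\le c\,\mathbb Ex\le\mathbb Ep^S\le\mathbb Ep^B\le v\,\mathbb Ex^\alpha\le v(\mathbb Ex)^\alpha,\qquad\text{so}\quad\mathbb Ex\le(v/c)^{\frac1{1-\alpha}}.\tag{4}$$

Second, fix the buyer's report and let $X(c)$ be the expected quantity. In a feasible mechanism the seller's utility lies in $[0,\mathrm{FB}]$, so it tends to $0$ as $c\to\infty$. By Myerson (1981), $X$ is then nonincreasing and

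$$\mathbb Ep^S=cX(c)+\int_c^\infty X(t)\,dt.\tag{5}$$

Conversely, if $X$ is nonincreasing and (5) is finite, this payment makes truth-telling optimal and individually rational for the seller.

## A. Missing Proofs in Section 2

*Proof of Proposition 2.1.* The quantity $D(c/\alpha)$ maximizes both $vx^\alpha-cx/\alpha$ and $\alpha vx^\alpha-cx$. This gives feasibility, and the guarantee is $g(\alpha,\alpha)=(1+\alpha)\alpha^\beta$. Its logarithmic derivative is

$$\frac1{(1-\alpha)^2}\Big(\log\alpha+\frac{2(1-\alpha)}{1+\alpha}\Big)<0,$$

and its limit as $\alpha\to1$ is $2/e$.

For the upper bound, take $F^B(v)=1-v^{-k}$ on $[1,\infty)$ and $F^S(c)=c^\ell$ on $(0,1]$, with $k>1+\beta$ and $\ell>\beta$. The expected first best is finite. The virtual value is $(1-1/k)v$ and the virtual cost is $(1+1/\ell)c$.

Consider any Bayesian mechanism as in the statement, with finite expected value and cost. The payment identities (Li et al., 2026, (3)–(4)), which become inequalities under interim participation, and the budget constraint give

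$$\mathbb E\big[(1-1/k)vx^\alpha-(1+1/\ell)cx\big]\ge0.$$

Here expectations include the priors. Adding this to the gain and maximizing pointwise yields

$$\mathbb E[vx^\alpha-cx]\le(2-1/k)^{1+\beta}(2+1/\ell)^{-\beta}\,\mathbb E[\mathrm{FB}].$$

As $k\downarrow1+\beta$ and $\ell\downarrow\beta$, the factor tends to $(1+\alpha)^{1+\beta}(1+1/\alpha)^{-\beta}=(1+\alpha)\alpha^\beta$. □

## B. Missing Proofs in Section 3

### B.1. Proof of Theorem 3.1

**Seller.** Her report $\hat c$ affects neither $m$ nor the probability of trade. The traded quantity satisfies $\alpha vx^{\alpha-1}=\hat c/m$, so her payment $\hat cx/\alpha$ equals $mvx^\alpha$. The truthful quantity $D(c/m)$ maximizes $mvx^\alpha-cx$, and the maximum is nonnegative.

**Buyer.** Any report gives him some quantity at a unit price $c/m'$ with probability $\frac{1-m'}{1-a}$, where $m'\in[a,\tau]$. By (1), his expected utility is at most

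$$\frac{(1-m')\,m'^{\,\beta}}{1-a}\,\mathrm{FB}.$$

The function $(1-m')m'^{\,\beta}$ increases up to $m'=\beta/(1+\beta)=\alpha$ and then decreases. On $[a,\tau]$ it is therefore maximized at $\min\{\alpha,\tau\}$, and the truthful report attains this bound. His utility upon trade is $W(c/m)\ge0$.

**Budget and guarantee.** There is no deficit because $m\le\alpha$, and the payments agree when $\tau=b$. The fraction obtained is $\frac{1-m}{1-a}g(\alpha,m)$.

For $\alpha\le\tau$ this equals $\frac{1-\alpha^2}{1-a}\alpha^\beta$, which decreases in $\alpha$ because $\alpha^\beta=(1+1/\beta)^{-\beta}$. For $\alpha\ge\tau$ it decreases because $g(\alpha,\tau)$ does. The minimum is therefore at $\alpha=b$. □

### B.2. Averaging over Units

**Lemma B.1.** *Suppose a feasible mechanism has positive guarantee at exponent $\alpha$. Then this guarantee is at most $q\,g(\alpha,m)$ for some $m\in(0,\alpha]$ and*

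$$q\le\min\Big\{1,\frac{1-m}{1-a}\Big\}.$$

*If the mechanism is exactly balanced, we may take $m=\alpha$. If it is deterministic and unit-free, we may take $q=1$.*

*Proof.* **Averaging.** Every abelian group has an invariant mean: a positive, translation-invariant linear functional $\Lambda$ on all bounded real functions on the group, with $\Lambda1=1$ (Greenleaf, 1969). Take such a mean on the multiplicative group of pairs $(y,z)\in(0,\infty)^2$.

Each rescaling $\mathcal M_{y,z}$ from Section 4.1 is feasible and has the same guarantee as $\mathcal M$ at every exponent. Rescaling also preserves exact balance.

For a profile $\theta$ and $s\in(0,1]$, let $A_s(\theta)$, $B(\theta)$ and $S(\theta)$ be the $\Lambda$-means of $\mathbb Ex^s$, $\mathbb Ep^B$ and $\mathbb Ep^S$ under $\mathcal M_{y,z}$. These functions of $(y,z)$ are bounded by (4). The incentive, participation, budget and guarantee constraints are linear, so the means satisfy them. Invariance of $\Lambda$ gives, for $\theta=(v,\alpha,c)$ and $\theta'=(zvy^{-\alpha},\alpha,zc/y)$,

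$$A_s(\theta')=y^sA_s(\theta),\qquad B(\theta')=zB(\theta),\qquad S(\theta')=zS(\theta).\tag{6}$$

**The mark-up.** Let $\alpha\in[a,b]$ now be arbitrary, and evaluate $A_s,B,S$ at $(1,\alpha,1)$.

By (6), the buyer's report $(y^{1-\alpha},\alpha)$ gives him averaged utility $y^\alpha A_\alpha-yB$. The seller's report $y^{\alpha-1}$ gives her $y^\alpha S-yA_1$. Both expressions are maximized at $y=1$, so

$$B=\alpha A_\alpha,\qquad A_1=\alpha S.$$

Let $u(\alpha)\ge0$ be the buyer's averaged utility $(1-\alpha)A_\alpha$ divided by $\mathrm{FB}=(1-\alpha)\alpha^\beta$.

Suppose $u(\alpha)>0$, as is the case when the guarantee at $\alpha$ is positive. Hölder's inequality holds for $\mathbb E$ and for $\Lambda$, so $0<A_\alpha\le A_1^\alpha$. Define $m$ and $q\in(0,1]$ by

$$m=A_1/B,\qquad A_\alpha=q^{1-\alpha}A_1^\alpha.$$

Then $m=\alpha S/B\le\alpha$, with equality under exact balance. For a deterministic unit-free mechanism, $A_s=x^s$ and hence $q=1$.

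Since $A_1=m\alpha A_\alpha$, we get $A_\alpha=q(m\alpha)^\beta$. Therefore

$$u(\alpha)=qm^\beta,\qquad\frac{A_\alpha-A_1}{\mathrm{FB}}=q\,g(\alpha,m).\tag{7}$$

The guarantee at $\alpha$ is thus at most $q\,g(\alpha,m)$. It remains to show that $q\le\frac{1-m}{1-a}$.

**Imitation by lower exponents.** Let $a\le s\le\alpha$ and $\lambda=\frac{1-\alpha}{1-s}$. Hölder's inequality gives $A_\alpha\le A_s^\lambda A_1^{1-\lambda}$, that is, $A_s\ge q^{1-s}A_1^s$.

If type $(1,s)$ reports $(y^{1-\alpha},\alpha)$ against cost $1$, his averaged utility is

$$y^sA_s-yB\ \ge\ q\Big[\Big(\frac{yA_1}q\Big)^s-\frac1m\cdot\frac{yA_1}q\Big].$$

Maximizing over $y$ and applying (1) with exponent $s$ gives

$$u(s)\ge q\,m^{\beta(s)}.\tag{8}$$

**Chaining.** By (7), (8) and $m\le\alpha$,

$$u(\alpha)\le u(s)\,\alpha^{\beta(\alpha)-\beta(s)}\qquad(a\le s\le\alpha\le b).$$

This also holds trivially when $u(\alpha)=0$. Likewise, (7) gives $u(a)\le a^{\beta(a)}$.

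Multiply these inequalities along a partition of $[a,t]$ and let the mesh tend to zero. The function $\beta(s)\log s+\log(1-s)$ has derivative $\beta'(s)\log s$. Hence, for every $t\in[a,b]$,

$$u(t)\le a^{\beta(a)}\exp\int_a^t\beta'(s)\log s\,ds=\frac{1-t}{1-a}\,t^{\beta(t)}.\tag{9}$$

If $m\ge a$, take $s=t=m$ in (8) and (9) to get $q\le\frac{1-m}{1-a}$. If $m<a$, this follows from $q\le1$. □

### B.3. Proofs of Theorems 3.2 and 3.3

We may assume the guarantee in question is positive. Theorem 3.3 is Lemma B.1 with $m=\alpha$.

For Theorem 3.2, apply the lemma at $\alpha=b$. If $m\ge a$, the guarantee is at most (3). If $m<a$, it is at most $g(b,m)\le g(b,a)$, which is the term of (3) at $m=a$. Theorem 3.1 shows that (3) is attained.

For the asymptotics, put $\beta=\beta(b)$ and $w=\beta(1-m)$. The expression in (3) becomes

$$\frac{w(1+w)(1-w/\beta)^\beta}{\beta(1-a)}.$$

The numerator is at most $w(1+w)e^{-w}$ and converges to it for fixed $w$. This function has maximum $\varphi^3e^{-\varphi}$ at $w=\varphi$, which is admissible for $b$ near $1$. Finally, $1/\beta\sim1-b$. □

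### B.4. Proof of Theorem 3.4

Define demand $D$ and surplus $W$ from the reported $V$. The elasticity bounds imply $V'(0+)=\infty$ and $V'(\infty)=0$. Thus $D$ is continuous and decreasing, $W'=-D$, and

$$\beta(a)\le\frac{P\,D(P)}{W(P)}\le\beta(b).\tag{10}$$

Let $\bar\mu=2/a$ and $\lambda=1/(\bar\mu-1)\ge a/2$. We mix two branches and pay the seller by (5). In each branch the buyer receives his favorite option from a menu that depends only on $c$. Truth-telling is therefore optimal and individually rational for him.

**Branch 1, with probability $1-a/3$.** Sell $D(\bar\mu c)$ units at unit price $\bar\mu c$. This quantity decreases in $c$, and the integral in (5) equals $W(\bar\mu c)/\bar\mu$. By (10), the mediator's surplus is at least

$$\big((1-a/2)\beta(a)-a/2\big)W(\bar\mu c)\ge\tfrac a2\,W(\bar\mu c).$$

**Branch 2, with probability $a/3$.** Let $P=P(c)$ be the smallest maximizer of $(P-c)W(P)$ on $[c,\bar\mu c]$. With probability $\lambda(P/c-1)$, sell $D(P)$ units at unit price $P$.

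The price $P(c)$ is nondecreasing. Otherwise there are costs $c<c'$ whose prices satisfy $c'<P'<P$, so both prices are available at both costs. Then

$$\frac{W(P')}{W(P)}\le\frac{P-c}{P'-c}<\frac{P-c'}{P'-c'},$$

which contradicts the optimality of $P'$ at $c'$.

The first-order condition gives $(P-c)D(P)\le W(P)$, with equality if $P<\bar\mu c$. If $P=\bar\mu c$, the trade probability is $1$. So the expected quantity in this branch is

$$X(c)=\min\{\lambda W(P)/c,\ D(P)\},$$

which is nonincreasing in $c$.

The buyer's utility $U(c)=\lambda\max_{1\le\mu\le\bar\mu}(\mu-1)W(\mu c)$ is convex and nonnegative, with subgradient $-(P/c)X(c)$. Hence $\int_c^\infty X\le U(c)$.

The mediator's surplus in this branch is $(P-c)X(c)-\int_c^\infty X$. If $P<\bar\mu c$, then $(P-c)X(c)=U(c)$ and the surplus is nonnegative. If $P=\bar\mu c$, the surplus is at least $-U(c)=-W(\bar\mu c)$.

**The mixture.** Since $(1-a/3)a/2\ge a/3$, there is no expected deficit. Every realization has $p^B\ge cx$. We can therefore implement the seller's expected payment as $cx+\sigma(p^B-cx)$, for a profile-dependent $\sigma\in[0,1]$. Participation and the budget constraint then hold in every realization.

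The gain is at least $\frac a3U(c)$. Taking $\mu=1/b$ and using (10),

$$U(c)\ge\lambda(1-b)\,b^{\beta(b)}\,W(c)\ge\frac{a(1-b)}{2e}\,W(c).\qquad\square$$

## C. Missing Proofs in Section 4

### C.1. Proof of Proposition 4.1

If the guarantee is positive, Lemma B.1 at $\alpha=b$ with $q=1$ forces $m\le a$. The guarantee is therefore at most $g(b,a)$. The mechanism $\mathcal L_a$ is deterministic and unit-free, and it attains this value. □

### C.2. Preparations for Theorems 4.2 and 4.3

Fix a feasible deterministic mechanism and assume $a<b$. An *$\alpha$-type* is a buyer type with exponent $\alpha$. For a buyer type $\theta$, let $x_\theta(c)$ be the quantity traded. By (5), the seller's utility is $R_\theta(c)=\int_c^\infty x_\theta$. A positive guarantee implies $x_\theta(c)>0$ everywhere.

**Lemma C.1.** *Suppose a $b$-type receives $x>0$ at cost $c$. Call the $a$-type with the same marginal value at $x$ its twin. At cost $c$, the twin receives the same quantity and makes the same payment.*

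*Proof.* Let $V_a,V_b$ be the two valuations and $w$ their common marginal value at $x$. Then

$$(V_a-V_b)'(t)=w\big[(t/x)^{a-1}-(t/x)^{b-1}\big],$$

so $V_a-V_b$ is uniquely maximized at $x$. If the twin receives $x'$, adding the two incentive constraints gives $(V_a-V_b)(x')\ge(V_a-V_b)(x)$. Hence $x'=x$, and the same constraints force equal payments. □

### C.3. Proof of Theorem 4.2

Suppose the guarantee is $\rho>0$. Fix a $b$-type $\theta$ and let $\theta'=(v',a)$ be its twin at cost $1$. Put $\Delta=R_\theta-R_{\theta'}$. Under exact balance, equal quantities and equal buyer payments give equal seller utilities. Thus $\Delta(1)=0$.

Fix any $c$ and let $\theta''=(v'',a)$ be the twin of $\theta$ at $c$. Then $x_{\theta''}(c)=x_\theta(c)$ and $R_{\theta''}(c)=R_\theta(c)$.

By truthfulness, the quantity of an $a$-type is nondecreasing in its value at every cost. If $x_\theta(c)>x_{\theta'}(c)$, then $v''>v'$. It follows that $x_{\theta''}\ge x_{\theta'}$ at all costs, so $\Delta(c)\ge0$. Symmetrically, $x_\theta(c)<x_{\theta'}(c)$ implies $\Delta(c)\le0$.

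The locally Lipschitz function $\Delta^2$ therefore satisfies

$$(\Delta^2)'=-2\Delta\cdot(x_\theta-x_{\theta'})\le0$$

almost everywhere. Hence $\Delta=0$ on $[1,\infty)$, and $x_\theta=x_{\theta'}$ almost everywhere there.

But (4) gives $x_\theta(c)=O(c^{-1/(1-b)})$. On the other hand, $v'x_{\theta'}(c)^a\ge\rho\,\mathrm{FB}$ gives $x_{\theta'}(c)=\Omega(c^{-1/(1-a)})$. These bounds are incompatible for large $c$. □

### C.4. Proof of Theorem 4.3: Impossibility

In this subsection and the next, implied constants depend only on $a$. Suppose the guarantee is $\rho>0$, and put

$$s=\frac1N,\qquad L=2+4\log\frac2\rho,\qquad\delta=sL,\qquad\eta=\frac1{1-a},\qquad\varepsilon=\frac18\log\frac1a.$$

We show that $L=\Omega(\sqrt{N\log N})$. We may assume $L\le N^{3/4}$, so that $\delta\le N^{-1/4}$. For large $N$ we then have $b\ge1/2$ and $\delta\le\min\{1,\varepsilon\}$.

**Step 1: a cheap quantity at every cost.** At cost $c$, consider the $b$-type whose first-best quantity is $y=c^{-\eta}$. Its valuation is $t\mapsto cy(t/y)^b/b$, and $\mathrm{FB}=cys/b$. Write its quantity as $x_c=ye^{z}$, with $z=z(c)$. The guarantee gives

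$$\rho s\le e^{bz}(1-be^{sz})\le s\,e^{bz}(1-bz)\le2s\,e^{bz/2}.$$

Thus $-2\log(2/\rho)\le bz<1$, so $z(c)\in[2-L,2]$.

The marginal value at $x_c$ is $w=ce^{-sz}\in[ce^{-\delta},ce^\delta]$. The average value is $w/b\le ce^{s(L-2)}e^{2s}=ce^\delta$. By participation, the payment is at most $e^\delta cx_c$.

Let $\theta$ be the twin at $c$, with valuation $V(t)=wx_c(t/x_c)^a/a$. Lemma C.1 and the budget constraint give

$$R_\theta(c)\le(e^\delta-1)cx_c\le2\delta\,cx_c.\tag{11}$$

**Step 2: two comparable quantities.** Suppose $c'=rc$ with $r>1$, and suppose $d=z(c')-z(c)$ satisfies $|d|\le\varepsilon$. Then $x_{c'}=x_cr^{-\eta}e^d$.

At cost $c'$, type $\theta$ can misreport and obtain $x_{c'}$ for at most $e^\delta c'x_{c'}$. Since $\eta-1=a\eta$, his truthful utility there is at least

$$cx_cr^{-a\eta}\big(e^{-\delta+ad}/a-e^{\delta+d}\big)\ge cx_cr^{-a\eta}\big(a^{-3/4}-a^{-1/4}\big).$$

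Payments are nonnegative, so $V(x_\theta(c'))$ is at least this large. Using $w\le ce^\varepsilon$, we get $x_\theta(c')\ge\kappa\,x_cr^{-\eta}$ for a constant $\kappa=\kappa(a)>0$.

Since $x_\theta$ is nonincreasing, $R_\theta(c)\ge(c'-c)x_\theta(c')$. Together with (11), this gives

$$f(r):=(r-1)r^{-\eta}\le2\delta/\kappa.\tag{12}$$

**Step 3: pigeonhole.** Set $h=2^{\eta+2}\delta/\kappa$ and $\bar r=\delta^{-1/(2\eta-2)}$. For large $N$ we have $h\le1$ and $\bar r\ge2$, and

$$f(1+h)\ge4\delta/\kappa,\qquad f(\bar r)\ge\sqrt\delta/2>2\delta/\kappa.$$

The function $f$ first increases and then decreases, so (12) fails throughout $[1+h,\bar r]$.

Let $n=\lceil L/\varepsilon\rceil$. Among the costs $(1+h)^j$ for $0\le j\le n$, two have $z$-values within $\varepsilon$ of each other. By Step 2, their ratio must exceed $\bar r$. Thus $nh\ge\log\bar r$, which gives $L\delta=\Omega(\log(1/\delta))$.

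Since $L\delta=L^2/N$ and $\log(1/\delta)\ge\frac14\log N$, we obtain $L=\Omega(\sqrt{N\log N})$. □

### C.5. Proof of Theorem 4.3: Construction

Let $\delta\le a/2$ be sufficiently small in terms of $a$. Put $M=\delta^{-2/a}$ and $K=M^2$. Define $H$ on $(0,\infty)$ by

$$H(r)=\min\{r^{1/\delta},\,Mr,\,K\}\quad(1\le r\le K),\qquad H(Kr)=K\,H(r).$$

The breakpoints in $(1,K)$ are $r_0=M^{\delta/(1-\delta)}$ and $M$. For small $\delta$ we have $r_0\le e$ and $M\ge e^2$. The following properties can be read off the definition.

- $H$ is continuous and nondecreasing, with $r\le H(r)\le Mr$.
- $H=1$ on $[1/M,1]$.
- $H(r)r^{-1/\delta}$ is nonincreasing on $(0,\infty)$, and $H(r)/r$ is nonincreasing on $[e,K]$.

Let $G(y)=\sup\{r:H(r)\le y\}$. Then $G$ is nondecreasing, $G(y)\le y$ and $G(Ky)=K\,G(y)$. For $1\le y<K$ we have $G(y)=\max\{y^\delta,y/M\}$.

**The mechanism.** For a constant $C=C(a)$ chosen below, offer the tariff

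$$T_c(x)=(1+C\delta)\int_0^xt^{-\delta}H(ct^\delta)\,dt.$$

The buyer receives the smallest maximizer $x(c)$ of $vx^\alpha-T_c(x)$ and pays $T_c(x(c))$. The seller is paid by (5).

The integrand lies in $[c,Mc]$, so $x(c)$ exists and is positive. The tariff does not depend on the buyer's report, so truth-telling is optimal and individually rational for him.

For $c<c'$, the difference $T_{c'}-T_c$ is nondecreasing in $x$. If $x(c')>x(c)$, then $x(c)$ would also be a maximizer at $c'$, contradicting the choice of the smallest one. Thus $x(c)$ is nonincreasing, which gives the seller's constraints once her payment is shown to be finite.

**Reducing the budget constraint to one inequality.** Fix a profile and write $x=x(c)$, $r=cx^\delta$ and $Y=H(r)$. The buyer's first-order condition is

$$\alpha vx^{\alpha-1}=(1+C\delta)\,x^{-\delta}H(cx^\delta).$$

Let $c'\ge c$ and write $x(c')=\xi x$ with $\xi\in(0,1]$. Dividing the first-order conditions at $c'$ and $c$ gives

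$$H(c'x^\delta\xi^\delta)=Y\xi^{\alpha-1+\delta}\le Y\xi^{a-1}.$$

Hence $c'\le x^{-\delta}\xi^{-\delta}G(Y\xi^{a-1})$. The right side is nonincreasing in $\xi$, so for every $\xi\in(0,1]$ it bounds $\sup\{c':x(c')\ge\xi x\}$.

By Tonelli's theorem, the payment (5) equals $\int_0^x\sup\{c':x(c')\ge t\}\,dt$. Therefore

$$p^S\le x^{1-\delta}I(Y),\qquad p^B\ge(1+C\delta)\,x^{1-\delta}J(r),$$

where

$$I(Y)=\int_0^1\xi^{-\delta}G(Y\xi^{a-1})\,d\xi,\qquad J(r)=\int_0^1H(r\xi^\delta)\,d\xi.$$

A suitable $C$ exists once we prove, uniformly in $r$,

$$I(H(r))\le(1+O(\delta))\,J(r).\tag{13}$$

Both sides are multiplied by $K$ when $r$ is, so we may assume $r,Y\in[1,K]$.

**Bounding $I$.** Split the integral at $\xi_0=(Y/K)^{1/(1-a)}\le Y/K$.

For $\xi>\xi_0$, the argument of $G$ lies in $[1,K)$, where $G(y)\le y^\delta+y/M$. The part over $(0,\xi_0]$ equals $\xi_0^{1-\delta}K\,I(1)=Y\xi_0^{a-\delta}I(1)$. Thus

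$$I(Y)\le\frac{Y^\delta}{1-2\delta}+\frac Y{M(a-\delta)}+Y\Big(\frac YK\Big)^{a/2}I(1).$$

From $G(y)\le y$ we get $I(1)\le2/a$. Since $K^{-a/2}=\delta^2$ and $M\ge\delta^{-2}$, the display at $Y=1$ improves this to $I(1)\le1+O(\delta)$. Using $Y^\delta\le1+\delta Y$, we conclude that

$$I(Y)\le1+O(\delta)\,Y+Y(Y/K)^{a/2}.\tag{14}$$

In both cases below we use that $\xi^\delta\ge1/e$ whenever $\xi\ge\delta$.

**Case A: $1\le r\le e^2$.** Here $Y\le e^2M$, so $(Y/K)^{a/2}\le e\delta$. By (14), $I(Y)\le1+O(\delta)Y$.

For all $\xi\le1$ we have $H(r\xi^\delta)\ge Y\xi$. For $\xi\ge\delta$ we also have $r\xi^\delta\ge1/M$, and hence $H(r\xi^\delta)\ge1$. So

$$J(r)\ge\int_0^1\max\{1,Y\xi\}\,d\xi-\delta=\frac{Y+1/Y}2-\delta.$$

Since $(Y+1/Y)/2\ge\max\{1,Y/2\}$, inequality (13) follows.

**Case B: $e^2\le r\le K$.** Here $Y\ge M\ge1/\delta$, so (14) gives $I(Y)\le(1+O(\delta))Y$.

For $\xi\ge\delta$ we have $r\xi^\delta\in[e,r]$, and hence $H(r\xi^\delta)\ge Y\xi^\delta$. Thus

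$$J(r)\ge\Big(\frac1{1+\delta}-\delta\Big)Y\ge(1-2\delta)Y.$$

This proves (13), so the mechanism is feasible.

**The guarantee.** For $j\in\mathbb Z$, let $x_j=(K^j/c)^{1/\delta}$. For $t\le x_j$ we have $H(ct^\delta)\le H(K^j)=cx_j^\delta$. Therefore

$$T_c(x_j)\le\mu\,cx_j,\qquad\mu=\frac{1+C\delta}{1-\delta}=e^{O(\delta)}.$$

Take the largest $x_j\le D(\mu c)$. It is at least $K^{-1/\delta}D(\mu c)$. By concavity and (1), the buyer's utility is at least

$$vx_j^\alpha-\mu cx_j\ge K^{-1/\delta}\,W(\mu c)=K^{-1/\delta}\mu^{-\beta}\,\mathrm{FB}.$$

Since $T_c(x)\ge cx$, the gain-from-trade is at least the buyer's utility. As $\beta\le N$, the guarantee is at least

$$\exp\Big(-\frac{4\log(1/\delta)}{a\,\delta}-O(\delta N)\Big).$$

Choosing $\delta=\sqrt{(\log N)/N}$ gives $\exp(-O(\sqrt{N\log N}))$. □
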